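# Depth Without Shrinking: A Logarithmic Scaffold for Identifying DeepDINA Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep Cognitive Diagnostic Models (DeepCDMs) generate item responses from several layers of binary latent attributes. Their existing identifiability conditions make the layers shrink, so $J$ items support fewer than $J$ layers. For the DeepDINA model with positive guessing and slipping probabilities, we show that a layer need only be logarithmically large in the number of parameters at and above it. For all such layer sizes we construct a *scaffold*, a set of logarithmically many prescribed rows in each $\mathbf Q$-matrix. When the scaffold is known, all parameters and all other rows, assumed nonzero, are strictly identifiable. When only the layer sizes are known, the whole model is generically identifiable. The size requirement is optimal up to an absolute constant. In particular, with two deepest attributes and $J$ variables in every other layer, the largest depth identifiable in these two senses is $2^{\Theta(J)}$. Positive guessing is essential: if latent attributes cannot be guessed, the identifiable depth is at most $J+1$.

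**Keywords**: Cognitive Diagnostic Model; DeepCDM; DINA model; Group testing; Identifiability; $\mathbf Q$-matrix.

## 1 Introduction

A cognitive diagnostic model explains test responses through binary latent skills. Gu (2024) stacked such models to obtain DeepCDMs, in which each layer of skills is generated by a more abstract layer. The basic member of the family is DeepDINA, where every variable below the deepest layer is a noisy conjunction of its parents.

The identifiability theory of Gu (2024) recovers the full distribution of one latent layer and then treats that layer as observed. For DeepDINA it requires each $\mathbf Q$-matrix to satisfy the completeness, repeated-measurement and distinctness (C-R-D) conditions of Gu and Xu (2019, 2021). Every layer is then smaller than the one below it. Shrinking is unavoidable for this method, because a distribution on $K$ binary variables cannot determine both their noise parameters and an unrestricted distribution on $K$ further variables.

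The distribution of an intermediate layer is not unrestricted, however, since the layers above generate it. Must the layers really shrink? How deep can a model with $J$ items be? How much must be added to an unidentifiable design to repair it? We answer these questions for DeepDINA with positive guessing and slipping probabilities and at least two deepest attributes. We consider strict identifiability when certain rows of the $\mathbf Q$-matrices are known, and generic identifiability when no row is known.

*First*, we determine the feasible layer sizes up to a constant. Let $K_d$ be the size of layer $d$, and let $N_d$ count the parameters at and above it. Identifiability requires $K_d>\log_2N_d$ below the deepest layer. Conversely, an identifiable design exists whenever $K_d\ge73\log_2N_d$ in those layers. Layers may therefore stay constant, expand exponentially, or alternate between wide and narrow.

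*Second*, every design with $N$ parameters and no zero row becomes identifiable after $O(\log N)$ variables are added to each layer below the deepest. The joint distribution of the original variables is unchanged.

*Third*, a model of constant width $J$ below two deepest attributes can be identifiable at depth $2^{J/5-O(\log J)}$. Without latent guessing, no identifiable model with $J$ items has depth above $J+1$.

We do not prove strict identifiability against completely unrestricted $\mathbf Q$-matrices, which is the notion used in Theorem 1 of Gu (2024). In that setting our conclusion holds outside a null set of parameters.

Section 2 reviews earlier work and constructs the scaffold. Section 3 states the identifiability results and lower bounds, and Section 4 concludes. All proofs are in the Supplement.

## 2 DeepDINA Models with a Scaffold

### 2.1 Existing Approaches to Identifiability

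Shrinking layers also follow from the conditions for Bayesian Pyramids (Gu and Dunson, 2023), Deep Discrete Encoders (Lee and Gu, 2025a) and their copula extension (Feldman and Gu, 2026). Several papers weaken the requirements for a single latent layer. Gu (2022) exploits dependence among attributes, and Lee and Gu (2025b) replace pure children by triangular blocks. Both still use more items than attributes. Lin and Xu (2026) characterize $\mathbf Q$-matrix identifiability in Boolean factor models without pure children. Conjunctive models then determine only grouped attribute proportions, so the layerwise argument cannot be continued.

Exponentially wide single layers are known in other models. Nguyen and Zheng (2010) identify up to $2^J-1$ independent causes from $J$ noiseless disjunctions. Cueto et al. (2010) show that restricted Boltzmann machines with exponentially many hidden units can have the expected dimension. Exponentially deep narrow belief networks are known to be universal approximators (Sutskever and Hinton, 2008), which does not address uniqueness. In DeepDINA the causes are dependent, every variable has unknown noise, and information about deep layers must pass through all the shallower ones.

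Our construction borrows two classical devices: the simplest superimposed codes of group testing (Kautz and Singleton, 1964), and the binary-counter merging scheme of Bentley and Saxe (1980). Its reuse of variables that already carry information resembles catalytic computation (Buhrman et al., 2014).

### 2.2 The Model

The layers are $\mathbf A^{(0)}=\mathbf R,\mathbf A^{(1)},\dots,\mathbf A^{(D)}$, with sizes $K_0=J,K_1,\dots,K_D$. Only $\mathbf R$ is observed. As in the ladder-shaped model of Gu (2024), $K_D\ge2$, and $\mathbf A^{(D)}$ has an arbitrary strictly positive distribution $\boldsymbol\pi$.

A *design* $\mathbf Q=(\mathbf Q^{(1)},\dots,\mathbf Q^{(D)})$ has one row for each node $v$ below the deepest layer. This row specifies the parent set $\mathrm{pa}(v)$ in the layer above. Write $x_v$ for the value of $v$ and $\xi_v=\prod_{u\in\mathrm{pa}(v)}x_u$ for its ideal response. Given all deeper layers, the nodes of a layer are independent, with
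$$
\mathbb P(x_v=1\mid\text{deeper layers})=g_v+\delta_v\xi_v,\qquad \delta_v=c_v-g_v,\qquad c_v=1-s_v .
$$
Except in Proposition 2, the parameter space $\Theta$ is given by $\boldsymbol\pi>0$ and $0<g_v<c_v<1$. Every pattern of every layer then has positive probability. The number of parameters at and above layer $d<D$ is
$$
N_d=2(K_d+\dots+K_{D-1})+2^{K_D}-1 .
$$

For the construction we count from the top. *Level* $t$ is layer $D-t$, with node set $L_t$ and state $X_t$. Level $0$ is the deepest layer, and $X_D=\mathbf R$. For $t\ge1$ put
$$
\lambda_t=\Big\lceil\log_2\max_{t'<t}|L_{t'}|\Big\rceil .
$$

### 2.3 The Scaffold

The scaffold prescribes the parents of four groups of nodes in levels $1,\dots,D$. It depends only on the layer sizes. All other nodes in these levels are *free* and may have any nonempty parent sets.

**(a) Tests.** To *test* a set $S\subseteq L_{t-1}$ with $|S|\ge2$, number its elements $0,\dots,|S|-1$ using $\lceil\log_2|S|\rceil$ binary digits. For each digit position and each value $\epsilon\in\{0,1\}$, place three nodes in level $t$. Each of the three has as parents the elements of $S$ whose digit in that position is $\epsilon$, a nonempty set. We call these three nodes a *triple*.

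Put $F_0=\varnothing$, and always write $G_t=L_t\setminus F_t$. For $t\ge1$, let $F_t$ consist of the nodes testing $G_{t-1}$ and, if $t\ge2$, those testing $F_{t-1}$. Then $|F_t|\le12\lambda_t$.

Let $\Gamma(u)$ be the set of children in $F_t$ of $u\in L_{t-1}$. These sets are nonempty. For two different nodes they are either disjoint, or distinct and of equal size. Hence
$$
\Gamma(u')\subseteq\Gamma(u)\quad\Longrightarrow\quad u'=u. \tag{1}
$$

**(b) Wires.** Level $t$ contains nodes named
$$
z_k\ \ (1\le k\le K_D),\qquad y_k,\,y_k'\ \ (1\le k\le14\lambda_t),\qquad a_j,\,b_j\ \ (1\le j\le\log_2t).
$$
Each wire has one parent. In level $1$, the parent of $z_k$ is the $k$th deepest attribute, and the parent of every other wire is the first deepest attribute. In later levels, the parent is the wire of the same name in the preceding level. When a name first appears, the parent is $y_1$ for a new $y_k$, $y_1'$ for a new $y_k'$, and $z_1$ for a new $a_j$ or $b_j$.

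**(c) Copies and pins.** For $t\ge2$, level $t$ contains a *copy* of each node of $F_{t-1}$, having that node as its only parent. The *bus* $e_1,\dots,e_m$ of level $t$ lists these copies together with one node from each triple testing $G_{t-1}$. Thus $m\le14\lambda_t$.

Level $t\ge2$ also contains two *pins* $p$ and $p'$. The parents of $p$ are all the $y$-wires of level $t-1$, and those of $p'$ are all its $y'$-wires.

**(d) Registers.** A *register* consists of three disjoint sets of nodes in one level, called its *lanes*, and has an integer *rank*. Its value is $W=(W_1,W_2,W_3)$, where $W_r$ is the product of the values in lane $r$.

Every level $t\ge3$ has one *fresh* register, of rank $0$. Its first lane has one node for each bus node $e_k$ of level $t-1$, with parents $e_k,y_k,y_k'$. Its other two lanes are single nodes, with parents $p$ and $p'$ respectively.

Level $t\ge3$ also has one *stored* register of rank $i$ for each power $2^i$ in the binary expansion of $t-3$. To construct those of level $t+1$, let $2^\ell$ be the smallest power absent from that expansion.

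- A stored register of rank above $\ell$ is *carried* and keeps its rank. Each lane of its successor is a single node whose parent set is the corresponding old lane.
- The fresh register and the stored registers of ranks $0,\dots,\ell-1$ are *merged* into one stored register of rank $\ell$. Its lane $r$ has one node for each of the $\ell+1$ old registers. The parents of this node are lane $r$ of that old register, together with the wires
$$
\begin{cases}a_{i+1},b_{i+2},\dots,b_\ell&\text{for the stored register of rank }i,\\ b_1,\dots,b_\ell&\text{for the fresh register.}\end{cases} \tag{2}
$$

These wires exist in level $t$ because $2^\ell\le t-2$.

**Example 1.** At $t=6$, the stored registers of ranks $0$ and $1$ merge with the fresh register. The wire sets in (2) are $\{a_1,b_2\}$, $\{a_2\}$ and $\{b_1,b_2\}$, respectively. The setting $(a_1,b_1,a_2,b_2)=(1,0,0,1)$ lets only the first register influence the result, and $(0,1,0,1)$ selects the fresh one. The rank-one register is selected by $(a_2,b_2)=(1,0)$ alone. This leaves $a_1,b_1$ available to select within its own earlier merge.

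The following table bounds the size of the scaffold in level $t$. The last entry holds because each register of level $t-1$ produces three stored nodes.

| Nodes | Number, at most |
|---|---|
| Tests | $12\lambda_t$ |
| Wires | $K_D+28\lambda_t+2\log_2t$ |
| Copies and pins | $12\lambda_t+2$ |
| Fresh register | $14\lambda_t+2$ |
| Stored registers | $3+3\log_2t$ |

The scaffold therefore fits whenever
$$
K_d\ \ge\ 66\Big\lceil\log_2\max_{d'>d}K_{d'}\Big\rceil+5\log_2(D-d)+K_D+7,\qquad 0\le d<D. \tag{W}
$$
A design is *scaffolded* if it contains the prescribed rows, in fixed positions, and has no zero row.

## 3 Identifiability Theory

### 3.1 Strict Identifiability with a Known Scaffold

**Theorem 1.** *Fix layer sizes satisfying (W). If two scaffolded DeepDINA models with parameters in $\Theta$ give the same distribution of $\mathbf R$, then they have the same $\mathbf Q$-matrices, the same guessing and slipping parameters, and the same $\boldsymbol\pi$.*

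The free rows are unknown in Theorem 1, and no parameter value in $\Theta$ is excluded. In particular, every scaffolded design is strictly identifiable in the confirmatory setting. Since (W) allows nonshrinking layers, the layerwise C-R-D conditions are not necessary in that setting. Failure of C-R-D supplies an alternative distribution for an intermediate layer, but the layers above need not be able to generate it.

The proof works upward from the items without inverting an entire layer. It recovers only the probabilities of patterns having at most one zero in $G_t$. These determine level $t$, and the bus encodes them in logarithmically many variables. The fresh register compresses the bus into three values, which the counter carries to the items. Along this route each pair $(a_j,b_j)$ is needed for selection at most once, so $O(\log D)$ pairs serve all levels.

### 3.2 Generic Identifiability with Unknown Q-matrices

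Outside a null set, the scaffold itself need not be known.

**Theorem 2.** *Fix layer sizes satisfying (W) and a scaffolded design $\mathbf Q$. For Lebesgue-almost every $\theta\in\Theta$, the following holds. If a design $\bar{\mathbf Q}$ with the same layer sizes and a parameter $\bar\theta\in\Theta$ give the same distribution of $\mathbf R$ as $(\mathbf Q,\theta)$, then the two models coincide after relabeling the nodes within each latent layer.*

The competing design is arbitrary and may have zero rows or columns.

### 3.3 Lower Bounds and Optimality

Counting parameters gives the matching lower bound.

**Proposition 1.** *Suppose $N_d>2^{K_d}-1$ for some $d<D$. For every design, almost every $\theta\in\Theta$ then shares its response distribution with infinitely many other parameter values.*

Call a design *identifiable in both senses* if it is strictly identifiable with known $\mathbf Q$-matrices and satisfies the conclusion of Theorem 2.

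**Corollary 1.** *For DeepDINA with $K_D\ge2$ and parameter space $\Theta$, the following hold.*

*(i) (Layer sizes.) A design identifiable in both senses exists if $K_d\ge73\log_2N_d$ for all $d<D$. No design is identifiable in either sense if $K_d\le\log_2N_d$ for some $d<D$.*

*(ii) (Repair.) There is an absolute constant $C$ such that every design with $N$ parameters and no zero row becomes identifiable in both senses after adding $C\lceil\log_2N\rceil$ nodes to each layer $d<D$. The original nodes keep their parent sets. The order $\log N$ cannot be reduced in general.*

*(iii) (Depth.) Let $K_0=\dots=K_{D-1}=J\ge2$ and $K_D=2$. A design identifiable in both senses exists if*
$$
D\le2^{(J-66\lceil\log_2J\rceil-9)/5}.
$$
*No design is identifiable in either sense if $D\ge2^{J-1}/J$.*

**Example 2.** With $1000$ items, the C-R-D conditions allow fewer than $1000$ layers. Corollary 1(iii) allows $2^{66}$ layers, none larger than the observed one. At the other extreme, take $D=2$, $K_2=2$ and any $K_1\ge75$. Then (W) holds with $J=66\lceil\log_2K_1\rceil+14$ items.

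Exponential depth depends on guessing. When one register is selected in a merge, each unselected node contributes its guessing probability as a factor. If that factor vanishes, the selected signal is lost. No other design avoids this difficulty.

**Proposition 2.** *Fix a design and set $g_v=0$ in layers $1,\dots,D-1$, keeping the other constraints of $\Theta$. If $D>J+1$, the remaining parameters are not identifiable at any point.*

Finally, identifiability at great depth does not imply estimability from a moderate sample. A standard coupling gives the following bound; see Makur et al. (2020) for related results on information loss in layered networks.

**Proposition 3.** *Fix any design and any guessing and slipping parameters with $s_v\ge\sigma$ for all $v$. For any two choices of $\boldsymbol\pi$, the total variation distance between the distributions of $n$ independent response vectors is at most $nJ(1-\sigma)^D$.*

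## 4 Discussion

In the two senses studied here, parameter counting describes the feasible layer sizes of DeepDINA up to a constant factor. The shrinking ladder comes from requiring the full distribution of each latent layer to be recoverable without using the layers above it. Theorems 1 and 2 and Corollary 1 also hold for DeepDINO, because complementing every variable turns it into DeepDINA.

The construction marks a theoretical limit. Its constants are large and its test nodes have many parents. By Proposition 3, if slipping is bounded away from zero, learning $\boldsymbol\pi$ requires $nJ$ to grow exponentially in $D$, whatever the design.

Two questions remain. At constant width $J$, the base-two logarithm of the largest identifiable depth lies between $J/5-O(\log J)$ and $J$, and we do not know the leading constant. We also do not know whether the null set in Theorem 2 can be removed.

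## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Buhrman, H., Cleve, R., Koucký, M., Loff, B., and Speelman, F. (2014). Computing with a full memory: Catalytic space. In *Proceedings of STOC*.

Cueto, M. A., Morton, J., and Sturmfels, B. (2010). Geometry of the restricted Boltzmann machine. *Contemporary Mathematics*, 516.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

Gu, Y. (2022). Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.

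Gu, Y. (2024). Going deep in diagnostic modeling: Deep cognitive diagnostic models (DeepCDMs). *Psychometrika*, 89:118–150.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. Preprint.

Gu, Y. and Dunson, D. B. (2023). Bayesian pyramids: Identifiable multilayer discrete latent structure models for discrete data. *Journal of the Royal Statistical Society, Series B*, 85:399–426.

Gu, Y. and Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika*, 84:468–483.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Jernite, Y., Halpern, Y., and Sontag, D. (2013). Discovering hidden variables in noisy-or networks using quartet tests. In *Advances in Neural Information Processing Systems 26*.

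Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18:95–138.

Lee, S. and Gu, Y. (2025a). Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers. arXiv:2501.01414.

Lee, S. and Gu, Y. (2025b). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Makur, A., Mossel, E., and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Transactions on Information Theory*, 66:780–812.

Nguyen, H. and Zheng, R. (2010). Binary independent component analysis with OR mixtures. arXiv:1007.0528.

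Sutskever, I. and Hinton, G. E. (2008). Deep, narrow sigmoid belief networks are universal approximators. *Neural Computation*, 20:2629–2636.

# Supplement

## S.1 Proof of Strict Identifiability

Define the linear space
$$
\mathcal V_t=\big\{x\mapsto\mathbb E[f(\mathbf R)\mid X_t=x]\ :\ f:\{0,1\}^J\to\mathbb R\big\}.
$$
The space $\mathcal V_D$ contains all functions of $X_D$. For a function $\psi$ of level $t+1$, write $T\psi=\mathbb E[\psi(X_{t+1})\mid X_t]$. The Markov property gives $T\mathcal V_{t+1}=\mathcal V_t$. We use three elementary facts.

- *Factorization.* $T$ is multiplicative on functions of disjoint sets of nodes.
- *Positivity.* If $h\ge0$ and $h\not\equiv0$, then $Th$ is strictly positive. It depends only on the parents of the nodes on which $h$ depends.
- *Inversion.* For $S\subseteq L_{t+1}$, every function of $(\xi_v)_{v\in S}$ equals $T\psi$ for some function $\psi$ of $(x_v)_{v\in S}$. Indeed, $T\prod_{v\in S'}\{(x_v-g_v)/\delta_v\}=\prod_{v\in S'}\xi_v$ for every $S'\subseteq S$.

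For a register of rank $i$, call the following wires of its level *open*: all $y_k$ and $y_k'$, and $a_j,b_j$ for $j\le i$. The other wires of that level are *closed*. Names of wires, pins and bus nodes will also denote their values.

**Lemma S.1.** *In a scaffolded model, consider a register in level $t$ with value $W$. There is a function $h\ge0$, $h\not\equiv0$, of its closed wires such that*
$$
h\cdot f\cdot\varphi(W)\in\mathcal V_t
$$
*for every function $f$ of its open wires and every $\varphi:\{0,1\}^3\to\mathbb R$.*

*Proof.* We use backward induction on $t$. For $t=D$, take $h=1$.

Let $t<D$, and let the register have rank $i$. It is carried or merged into a register of level $t+1$ with rank $\ell\ge i$ and value $W'$. Let $h'$ be the function given by the induction hypothesis for this successor.

Let $O$ consist of the level-$t$ wires $y_k,y_k'$ and $a_j,b_j$ with $j\le\ell$. Each is the parent of the successor's open wire of the same name. The successor's closed wires have their parents outside $O$, so $Th'$ is a strictly positive function of the wires outside $O$. Factorization and inversion give
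$$
(Th')\cdot f_0\cdot\prod_{r\in I}TW_r'\in\mathcal V_t \tag{S.1}
$$
for every function $f_0$ of $O$ and every $I\subseteq\{1,2,3\}$.

Define an indicator $\chi$ of the wires $a_j,b_j$ with $i<j\le\ell$ as follows.

- If the register is carried, put $\chi=1$.
- If it is fresh, $\chi$ requires $(a_j,b_j)=(0,1)$ for $1\le j\le\ell$.
- If it is stored and merged, $\chi$ requires $(a_{i+1},b_{i+1})=(1,0)$, and $(a_j,b_j)=(0,1)$ for $i+1<j\le\ell$.

On $\{\chi=1\}$, the node belonging to our register in lane $r$ of the successor has ideal response $W_r$. Every other node of that lane has ideal response $0$, by (2). In the fresh case, each other node has an $a$-wire as a parent. In the stored case, the node for a rank $i'>i$ has parent $a_{i'+1}=0$, while the nodes for smaller ranks and for the fresh register have parent $b_{i+1}=0$.

Consequently $TW_r'=\alpha_r+\beta_rW_r$ on $\{\chi=1\}$, for constants $\alpha_r,\beta_r$. Here $\beta_r>0$, because it is one $\delta_v$ times a product of guessing probabilities. The eight products $\prod_{r\in I}(\alpha_r+\beta_rW_r)$ therefore span all functions of $W$. Taking $f_0=\chi f$ in (S.1) proves the claim with $h=\chi\,Th'$. □

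Call a pattern of level $t$ *special* if at most one node of $G_t$ equals zero. Its values on $F_t$ are unrestricted.

**Lemma S.2.** *In a scaffolded model, the indicator of every special pattern of level $t$ belongs to $\mathcal V_t$, for $1\le t\le D$.*

*Proof.* The case $t=D$ is immediate. Let $t<D$, and let $e_1,\dots,e_m$ be the bus of level $t+1$. There are constants $\gamma_k>0$ and a function $h\ge0$, $h\not\equiv0$, of the $z$-, $a$- and $b$-wires of level $t+1$ such that
$$
h\cdot f(y,y')\cdot\varphi(p,p')\cdot\prod_{k=1}^m(\gamma_k+y_ky_k'e_k)\in\mathcal V_{t+1}\qquad\text{for all }f,\varphi. \tag{S.2}
$$
This is immediate if $t+1=D$. Otherwise, apply Lemma S.1 to the fresh register of level $t+2$, using functions of the form $W_1\varphi'(W_2,W_3)$. Applying $T$, factorization and inversion gives (S.2), where $\gamma_k=g_v/\delta_v$ for the $k$th node $v$ of the first lane.

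Fix a special pattern $x^*$. Wires belong to $G_t$, so in $x^*$ either all $y$-wires or all $y'$-wires equal one. By symmetry, assume the former.

For $S\subseteq\{1,\dots,m\}$, take $\varphi=(p-g_p)/\delta_p$. Let $f$ indicate that all $y'$-wires equal one and that $\{k:y_k=1\}=S$. Applying $T$ to (S.2) gives
$$
H\cdot\xi_p\cdot\kappa_S\cdot\prod_{k\in S}(\gamma_k+g_{e_k}+\delta_{e_k}\xi_{e_k})\in\mathcal V_t, \tag{S.3}
$$
where
$$
H=T\Big(h\prod_ky_k'\Big)>0,\qquad \kappa_S=\mathbb P\big(\{k:y_k=1\}=S\mid X_t\big)\prod_{k\le m,\ k\notin S}\gamma_k .
$$

The function $H$ does not depend on $S$. On $\{\xi_p=1\}$, the parent of every $y$-wire of level $t+1$ equals one, so $\kappa_S$ is a positive constant there. We may therefore delete $\kappa_S$ from (S.3). The remaining products, as $S$ varies, span all functions of $(\xi_{e_1},\dots,\xi_{e_m})$. Thus
$$
H\cdot\xi_p\cdot\mathbb 1\{\xi_{e_k}(x)=\xi_{e_k}(x^*)\text{ for all }k\}\in\mathcal V_t. \tag{S.4}
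$$

The event in (S.4) forces $x=x^*$. The copies force agreement on $F_t$. If $x^*$ has no zero in $G_t$, then all tests of $G_t$ have ideal response one, so $x$ has no zero there either. If $x^*$ has the single zero $u\in G_t$, then $x$ has at least one zero in $G_t$. Each such zero $u'$ satisfies $\Gamma(u')\subseteq\Gamma(u)$, so $u'=u$ by (1).

Since $\xi_p(x^*)=1$, the function in (S.4) is a positive multiple of $\mathbb 1\{x=x^*\}$. □

The next lemma uses the following case of Kruskal's (1977) theorem; see also Allman et al. (2009). If a three-way array is the sum of two rank-one arrays whose factors are linearly independent in each of the three modes, then these two summands are unique up to order. Step 2 reads a $\mathbf Q$-matrix from the support of its ideal responses, an idea studied in general by Lin and Xu (2026).

**Lemma S.3.** *Fix $t\ge1$, and consider two models with the same layer sizes and parameters in $\Theta$. Suppose the first is scaffolded, and that in the second each triple of $F_t$ has a common nonempty parent set. Suppose they give equal probabilities to every special pattern of level $t$. Then their level-$t$ rows and parameters agree after a relabeling of $L_{t-1}$ in the second model. This relabeling depends only on the designs, and it is the identity if the second model is scaffolded.*

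*Proof.* *Step 1: parameters of the tests.* Fix a triple $v_1,v_2,v_3$, and set all other nodes of level $t$ to one. These eight patterns are special. In either model their probabilities form an array
$$
\omega_0\bigotimes_{i=1}^3(1-g_{v_i},\,g_{v_i})+\omega_1\bigotimes_{i=1}^3(1-c_{v_i},\,c_{v_i}).
$$
Here $\omega_\epsilon>0$ is the probability that the triple has ideal response $\epsilon$ and all other nodes equal one. Kruskal's theorem determines the two summands. Each factor sums to one, and $g_{v_i}<c_{v_i}$ fixes the order. The parameters on $F_t$ therefore agree.

*Step 2: rows of the tests.* Let $Z=\{v\in F_t:\xi_v=0\}$. Fix a pattern $\eta$ on $G_t$ with at most one zero. The vector $\mathbb P(X_{F_t}=\cdot\,,X_{G_t}=\eta)$ is obtained from $\mathbb P(Z=\cdot\,,X_{G_t}=\eta)$ by the Kronecker product of the invertible matrices
$$
E_v=\begin{pmatrix}1-g_v&1-c_v\\ g_v&c_v\end{pmatrix},\qquad v\in F_t .
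$$
By Step 1, all probabilities $\mathbb P(Z=S,X_{G_t}=\eta)$ agree in the two models.

Level $t-1$ has full support. In either model, such a probability is therefore positive exactly when $S$ is a union of the sets of children in $F_t$ of some nodes of $L_{t-1}$. By (1), the minimal nonempty unions in the first model are the $|L_{t-1}|$ distinct sets $\Gamma(u)$. In the second model, each minimal nonempty union is the child set $\bar\Gamma(u)$ of a single node. There are only $|L_{t-1}|$ nodes, so a unique relabeling makes $\bar\Gamma(u)=\Gamma(u)$ for all $u$. It has the properties stated in the lemma.

*Step 3: the other nodes.* In both models, $Z=\varnothing$ now means that level $t-1$ has no zero. By (1), $Z=\Gamma(u)$ means that $u$ is its only zero. For either kind of set $S$ and any $v\in G_t$, conditional independence gives
$$
\frac{\mathbb P(Z=S,\ v\text{ is the only zero in }G_t)}{\mathbb P(Z=S,\ G_t\text{ has no zero})}=\frac{1-q}{q},\qquad q=\mathbb P(x_v=1\mid Z=S).
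$$
For $S=\varnothing$ we have $q=c_v$. For $S=\Gamma(u)$ we have $q=g_v<c_v$ if $u\in\mathrm{pa}(v)$, and $q=c_v$ otherwise. Hence $c_v$ and $\mathrm{pa}(v)$ agree in the two models. Since $\mathrm{pa}(v)$ is nonempty, $g_v$ agrees as well. □

*Proof of Theorem 1.* Suppose the rows and parameters of levels $t+1,\dots,D$ agree, which is vacuous for $t=D$. The conditional distribution of $\mathbf R$ given $X_t$ is then common to the two models.

For each special pattern $x^*$, Lemma S.2 supplies one function $f$ with $\mathbb E[f(\mathbf R)\mid X_t]=\mathbb 1\{X_t=x^*\}$ in both models. Thus $\mathbb P(X_t=x^*)=\mathbb Ef(\mathbf R)$ agrees. Lemma S.3 shows that the rows and parameters of level $t$ agree. By induction, this holds for all $t\ge1$.

Finally, the $z$-wires form disjoint chains from the deepest attributes to the items. The distribution of the observed $z$-wires is the image of $\boldsymbol\pi$ under a Kronecker product of invertible $2\times2$ matrices, common to both models. Hence $\boldsymbol\pi$ agrees. □

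## S.2 Proof of Generic Identifiability

We use standard facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3). A semialgebraic subset of $\mathbb R^N$ has positive measure exactly when it has dimension $N$, or equivalently nonempty interior. A polynomial map on a nonempty semialgebraic set does not increase dimension. It preserves dimension if all its fibers are finite, and lowers dimension if all its nonempty fibers are infinite.

Step 2 below uses rank constraints on four variables, in the spirit of Jernite et al. (2013) and Gu (2025).

*Proof of Theorem 2.* Fix a competing design $\bar{\mathbf Q}$. Let $\Phi$ and $\bar\Phi$ be the polynomial maps from $\Theta\subset\mathbb R^{N_0}$ to response distributions under $\mathbf Q$ and $\bar{\mathbf Q}$. Put
$$
\mathcal B=\{\theta\in\Theta:\Phi(\theta)\in\bar\Phi(\Theta)\}.
$$
We show that if $\mathcal B$ has positive measure, then $\bar{\mathbf Q}$ is a relabeling of $\mathbf Q$. This suffices, because there are finitely many designs and Theorem 1 handles the relabelings of $\mathbf Q$.

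By Theorem 1, $\Phi$ is injective, so $\Phi(\mathcal B)$ has dimension $N_0$. Hence $\bar\Phi(\Theta)$ has dimension $N_0$, and $\bar\Phi^{-1}(\Phi(\mathcal B))$ contains a nonempty open set $\mathcal O$.

*Step 1: $\bar{\mathbf Q}$ has no zero row, and each of its latent nodes has at least two children.* A zero row makes the corresponding $g_v$ irrelevant.

If a latent node $u$ has at most one child, multiply $x_u$ by an independent Bernoulli$(\rho)$ variable, with $\rho<1$ close to one. This changes $\boldsymbol\pi$ if $u$ is deepest, and otherwise replaces $(g_u,c_u)$ by $(\rho g_u,\rho c_u)$. If $u$ has a child $v$, also replace $\delta_v$ by $\delta_v/\rho$. The response distribution is unchanged.

In either case every nonempty fiber of $\bar\Phi$ would be infinite, contradicting $\dim\bar\Phi(\Theta)=N_0$.

*Step 2: rank constraints.* We argue by backward induction on $t$. Suppose that, after a fixed relabeling of the latent nodes of $\bar{\mathbf Q}$, the rows of levels $t+1,\dots,D$ agree. Suppose also that their parameters agree whenever $\bar\theta\in\mathcal O$ and $\Phi(\theta)=\bar\Phi(\bar\theta)$. As in the proof of Theorem 1, all such pairs give equal probabilities to the special patterns of level $t$.

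Take distinct nodes $v,v',w,w'\in L_t$, at most one of them in $G_t$. Let $M(vv'\mid ww')$ be the $4\times4$ matrix of probabilities of the patterns in which all other nodes equal one. Its rows are indexed by $(x_v,x_{v'})$ and its columns by $(x_w,x_{w'})$. All these patterns are special.

If $v,v'$ belong to one triple, this matrix has rank at most two under $\mathbf Q$, because it factors through their common ideal response. Its $3\times3$ minors under $\bar{\mathbf Q}$ are polynomials in $\bar\theta$ that vanish on $\mathcal O$. They therefore vanish identically, including on the boundary of $\Theta$.

Set $(g,c)=(0,1)$ on the four nodes and $(g,c)=(1,1)$ on the rest of level $t$. It follows that, for $v,v'$ in one triple,
$$
\text{the joint table of }(\bar\xi_v,\bar\xi_{v'})\text{ against }(\bar\xi_w,\bar\xi_{w'})\text{ has rank at most }2, \tag{S.5}
$$
for every distribution of level $t-1$ that $\bar{\mathbf Q}$ generates with parameters in the closure of $\Theta$.

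Two kinds of distribution are available.

- Every product distribution is obtained by taking $g=c$ at each node of level $t-1$.
- For any $u\in L_{t-1}$, we can make $x_u=UU'$ and every other node of that level equal to $U$, where $U,U'$ are independent fair bits. Put $\boldsymbol\pi$ equally on the two constant patterns. Use $(g,c)=(0,1)$ in levels $1,\dots,t-1$, except for $(0,1/2)$ at $u$. This works because no row is zero.

If $t=1$, both kinds are obtained by choosing $\boldsymbol\pi$ directly.

*Step 3: each triple of $F_t$ has a common parent set under $\bar{\mathbf Q}$.* Unless stated otherwise, parents and children in this step refer to $\bar{\mathbf Q}$. Fix a triple, and suppose some node $u$ *splits* it. This means that the triple can be written as $\{v,v',v''\}$ with $v$ a child of $u$ and $v'$ not a child.

We first show that $v'$ is the only non-child of $u$ in $L_t$. Otherwise, using Step 1, choose a child $w\ne v$ and a non-child $w'\ne v'$, with one of the two equal to $v''$. Under the second distribution above, the table in (S.5) has support
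$$
(11\mid11),\qquad(01\mid01),\qquad(00\mid00).
$$
Its rank is three, a contradiction. This argument applies to every node that splits the triple.

Next suppose a node $u'$ is a parent of the whole triple but not of some $w'\in L_t$. By the preceding paragraph, $v''$ and $w'$ are children of $u$. Let $x_u,x_{u'}$ be independent fair bits, and set the rest of level $t-1$ to one. With $w=v''$, the table in (S.5) has support
$$
(11\mid11),\qquad(01\mid00),\qquad(00\mid01),\qquad(00\mid00).
$$
Again its rank is three, a contradiction.

Every parent of $v$ either splits the triple or is a parent of all of it. In both cases we have shown that it is a parent of every node of $L_t$ outside the triple.

Now choose two nodes $w,w''$ from the triple that tests the same set at the same digit position, but with the opposite value. Then $\bar\xi_w\le\bar\xi_v$, so $(\bar\xi_v,\bar\xi_w)$ takes at most three values. Hence $M(vw\mid v''w'')$ has rank at most three under $\bar{\mathbf Q}$.

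Under $\mathbf Q$, these two triples have disjoint nonempty parent sets. Their ideal responses take all four values with positive probability, and
$$
M(vw\mid v''w'')=(E_v\otimes E_w)\,\Omega\,(E_{v''}\otimes E_{w''})^\top
$$
for a diagonal matrix $\Omega$ with positive diagonal. This matrix has rank four. The contradiction shows that no node splits the triple.

*Step 4: conclusion.* Lemma S.3 now applies to every pair with $\bar\theta\in\mathcal O$ and $\Phi(\theta)=\bar\Phi(\bar\theta)$. Its relabeling of $L_{t-1}$ does not depend on the pair, and it carries $\mathcal O$ to another open set. This completes the induction step. After $t=1$, the relabeled design equals $\mathbf Q$. □

## S.3 Proofs of the Lower Bounds and the Corollary

*Proof of Proposition 1.* The $N_d$ parameters at and above layer $d$ affect $\mathbf R$ only through the distribution of $\mathbf A^{(d)}$. They map polynomially into a simplex of dimension $2^{K_d}-1<N_d$. The points lying in finite fibers of this map form a semialgebraic set of dimension at most $2^{K_d}-1$, which is null. Holding the other parameters fixed gives the claim. □

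*Proof of Corollary 1.* (i) Put $L=\log_2N_d\ge2$. The number $N_d$ is at least each of $2\max_{d'>d}K_{d'}$, $2(D-d)$ and $2^{K_D}$. The right side of (W) is therefore at most
$$
66L+5(L-1)+L+7\le73L .
$$
Theorems 1 and 2 give sufficiency, and Proposition 1 gives necessity.

(ii) The original layer sizes, the depth and $2^{K_D}$ are all at most $N$. After adding $M\ge2$ nodes to each layer $d<D$, the right side of (W) is at most
$$
72\log_2N+66\log_2M+73 .
$$
This is at most $M$ for $M=C\lceil\log_2N\rceil$ and a sufficiently large absolute constant $C$. Place the scaffold among the added nodes, treat the original nodes as free with their original parents, and give any remaining nodes arbitrary nonzero rows. Theorems 1 and 2 apply.

Conversely, Proposition 1 requires $J+M>\log_2N$, and there are designs with $J=1$ and arbitrarily large $N$.

(iii) The stated bound on $D$ implies (W). If $D\ge2^{J-1}/J$, then $N_0=2JD+3>2^J-1$, and Proposition 1 applies. □

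*Proof of Proposition 2.* In layers $1,\dots,D-1$, write $x_u=B_u\xi_u$ with independent $B_u\sim\mathrm{Bernoulli}(c_u)$. An item's ideal response is the product of its deepest ancestors and of $B_u$ over its other ancestors.

If a node $u$ in these layers has no descendant item, then $c_u$ is irrelevant. Otherwise there is a directed path with one node in each of the layers $D-1,\dots,1$. The sets of descendant items of these nodes are nonempty and nested. Since $D-1>J$, two nodes $u,u'$ on the path have the same set. The response distribution then depends on $(c_u,c_{u'})$ only through $c_uc_{u'}$. □

*Proof of Proposition 3.* Independently mark each node $v$ below the deepest layer *zero*, *one* or *pass*, with probabilities $s_v$, $g_v$ and $\delta_v$. Give it the value $0$, $1$ or $\xi_v$ accordingly. Use the same marks under both choices of $\boldsymbol\pi$.

For item $j$, start with $S_0=\{j\}$. At layer $d<D$, stop if $S_d$ is empty or contains a node marked zero. Otherwise let $S_{d+1}$ be the set of parents of the nodes of $S_d$ marked pass. Throughout the procedure, $R_j=\prod_{v\in S_d}x_v$. If it stops, the marks alone determine $R_j$.

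The set $S_d$ depends only on marks in layers below $d$. Each of the $D$ steps therefore stops with conditional probability at least $\sigma$. The two coupled values of $R_j$ differ with probability at most $(1-\sigma)^D$, and a union bound over items and subjects completes the proof. □
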